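# Exact nonuniversal exponents of the exclusive queueing process at maximal current

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of the exclusive queueing process (EQP) with backward-sequential update indicate that, on the straight part of the critical line, the system length grows with an exponent that depends on the hopping probability $p$ and vanishes above a threshold $p_c\approx0.7$. We determine the exponent and the threshold rigorously. For $0<p<1$, service probability $1-\sqrt{1-p}<\beta<1$ and an empty initial state, the critical average length grows as $t^{1-3/(4\sqrt{1-p})}$ if $p<7/16$, grows as $\ln t$ if $p=7/16$, and converges if $p>7/16$. At the multicritical point $\beta=1-\sqrt{1-p}$ there are two thresholds, $p=3/4$ and $p=15/16$. These results come from an analysis of the parallel-update EQP with aperiodic renewal arrivals whose residual waiting times have uniformly exponential tails. In the same range of $\beta$, a long critical queue of nearly uniform density converges to a Bessel process, whose dimension depends continuously on the variance of the arrivals.

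## I. INTRODUCTION

In a classical queue, the only bottleneck is the server. If the customers occupy space and have to walk forward, the waiting line is a second bottleneck. The exclusive queueing process (EQP) [1, 2] describes this by a totally asymmetric simple exclusion process (TASEP) in which a new customer is placed directly behind the last one. Its parameters are the arrival probability $\alpha$, the service probability $\beta$ and the hopping probability $p$.

For parallel update, the stationary state and the critical line $\alpha=\alpha_c$ were obtained in [3]. Arita and Schadschneider [4] then studied the averages of the system length $L_t$ and of the number of customers $N_t$. They proved diffusive growth on the critical line for $p=1$ and left the case $p<1$ open.

Their later simulations [5, 6] revealed an unexpected behavior on the straight part $\beta>\beta_c=1-\sqrt{1-p}$ of the line. With parallel update the data fit $\langle L_t\rangle\propto t^{1/4}$. With backward-sequential update the exponent depends on $p$, and it appears to vanish for $p\ge p_c\approx0.7$, where the transition becomes first order. The review [7] records that this function of $p$ is unknown, and that convergence of $\langle L_t\rangle$ for all $p$ had not been excluded. No stationary state is known for the backward update with $p<1$, and even its critical line was located by simulation.

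In this paper we solve the problem for $0<p<1$ and $\beta_c\le\beta<1$. The nonuniversality is real, the exponent on the straight part is $1-3/(4\sqrt{1-p})$ as long as this is positive, and the threshold is $p_c=7/16$. The backward EQP turns out to be a time change of a parallel EQP with more regular arrivals, and the exponents depend on the variance of the arrivals. The proof does not use a stationary state of the EQP.

The argument builds on several known ideas. The exact current of the open TASEP is due to Evans, Rajewsky and Speer [8]. That a $1/L$ correction to a current can control the size of a domain is the basis of the phase-separation criterion of Kafri et al. [9]. Processes with drift of order $1/x$ go back to Lamperti [10]; see [11, 12] for their excursions and [13] for anomalous moments in a logarithmic potential. Those results do not apply directly here, because the drift of the queue depends on its whole configuration. Most of our work goes into controlling this dependence.

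Section II defines the models and relates the two updates. Section III explains the mechanism and states the results. In Sec. IV we compare the queue with TASEPs of fixed length, and in Sec. V we derive the asymptotic behaviors. Section VI concludes. Two estimates for fixed length are proved in Apps. A and B, and App. C treats $\alpha\ne\alpha_c$.

## II. MODEL

The sites $x=1,2,\dots$ are numbered from the server and have occupation numbers $\tau_x\in\{0,1\}$. The length $L$ is the position of the last customer, with $L=0$ for the empty configuration $\emptyset$. Step $t$ leads from time $t-1$ to time $t$. Throughout,

$$
0<p<1,\qquad q=\sqrt{1-p},\qquad \beta_c=1-q\le\beta<1,\qquad J=\frac{1-q}{2}.
$$

Positive constants $c,C$ may change from line to line. They depend only on the model, unless stated otherwise.

### A. Update rules

**Backward EQP** [5]. In step $t$, a customer is first put on site $L_{t-1}+1$ with probability $\alpha$. Next, the customer on site 1, if any, leaves with probability $\beta$. Finally the remaining customers, from first to last, each hop forward with probability $p$ if the site ahead is empty by then. We set

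$$
\alpha_c=\frac{(1-q)^2}{p}=\frac{1-q}{1+q}.
$$

Appendix C confirms that this value separates convergence from divergence.

**Renewal EQP.** In step $t$ the following happen simultaneously. The customer on site 1, if any, leaves with probability $\beta$. Every other customer with an empty site ahead hops with probability $p$. If $t$ is an arrival time, a customer is put on site $L_{t-1}+1$.

The gaps between arrival times are independent copies of an integer variable $\xi\ge1$, independent of the hopping and the service. Geometric gaps give the parallel EQP of [3, 4]. We assume:

- (R1) $\mathbb E\xi=1/J$, which is the critical condition.
- (R2) $\mathbb P(\xi>a+j)\le Ce^{-cj}\,\mathbb P(\xi>a)$ for all $a,j\ge0$.
- (R3) $\xi$ takes two consecutive values, both at least 2, with positive probability.

A *state* is a configuration together with the time since the last arrival. Let $A_t$ count the customers present at time 0 or arriving up to time $t$, and put

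$$
\bar A_t=A_t-Jt,\qquad \sigma^2=J^3\operatorname{Var}\xi .
$$

By (R2), residual waiting times have uniformly exponential tails. Wald's identities and Bernstein's inequality therefore give, uniformly in the initial state,

$$
\begin{gathered}
\mathbb E(\bar A_t-\bar A_0)=O(1),\qquad \mathbb E(\bar A_t-\bar A_0)^2=\sigma^2t+O(\sqrt t),\\
\mathbb P(|\bar A_t-\bar A_0|>\lambda)\le Ce^{-c\min(\lambda,\lambda^2/t)}.
\end{gathered}\tag{1}
$$

The central limit theorem for $\bar A_t-\bar A_0$ holds with the same uniformity.

### B. Relation between the updates

For the TASEP on a fixed lattice, different update rules are known to correspond to shifted last passage times [14]. In the EQP, the shift also acts on the arrivals. In this subsection, hats denote quantities of the backward EQP.

**Lemma 1.** *Let the backward EQP start empty and have arrivals in steps $\hat a_1<\hat a_2<\cdots$. Put $a_k=\hat a_k+k-1$ and $\phi(t)=t+\#\{k:\hat a_k\le t\}$. It can be coupled to the parallel-update EQP with arrival times $a_k$ so that each customer has the same entry site in both, and*

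$$
\hat L_t=L_{\phi(t)},\qquad
\hat N_t=N_{\phi(t)-\hat N_t}+A_{\phi(t)}-A_{\phi(t)-\hat N_t}.\tag{2}
$$

*Proof.* Let $x_k$ be the entry site of customer $k$, and let $S(k,x)$ be the step in which this customer leaves site $x\le x_k$. Let $w(k,x)\ge1$ be the geometric number of attempts needed for that move. Under parallel update,

$$
\begin{aligned}
x_k&=1+\#\{1\le x\le x_{k-1}:S(k-1,x)\ge a_k\},\\
S(k,x)&=\max\{S(k,x+1),\,S(k-1,x-1)\}+w(k,x),
\end{aligned}
$$

with the conventions $x_0=0$, $S(k,x_k+1)=a_k$ and $S(k-1,0)=-\infty$. Under backward update,

$$
\begin{aligned}
\hat x_k&=1+\#\{1\le x\le \hat x_{k-1}:\hat S(k-1,x)\ge \hat a_k\},\\
\hat S(k,x)&=\max\{\hat S(k,x+1),\,\hat S(k-1,x-1)-1\}+w(k,x),
\end{aligned}
$$

with $\hat S(k,\hat x_k+1)=\hat a_k-1$. Using the same $w$ in both, induction gives $x_k=\hat x_k$ and $S(k,x)=\hat S(k,x)+k$.

Suppose that $k$ customers have arrived and $j$ have left by backward time $t$. Then $a_k<\phi(t)<a_{k+1}$. Customer $k$ has the same position at backward time $t$ as at parallel time $t+k=\phi(t)$, which proves the first identity. Exactly $j$ customers have left by parallel time $t+j=\phi(t)-\hat N_t$, which proves the second. ∎

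The new gap $\xi$ is one plus a geometric variable of mean $1/\alpha$. At $\alpha=\alpha_c$ it satisfies (R1)–(R3), and

$$
\sigma^2=pq/4 .
$$

For comparison, Bernoulli arrivals of rate $J$ have $\sigma^2=J(1-J)=p/4$.

In either model, a *cycle* runs from one arrival on site 1 to the next. Cycles are independent and identically distributed, and we write $\Theta$ for the duration of one. By (R3), $\Theta$ is aperiodic, since the first customer may leave at once. In Lemma 1, backward time $t$ belongs to a given cycle exactly when parallel time $\phi(t)$ does.

## III. RANDOM WALK PICTURE AND RESULTS

We first give the heuristic argument that the later sections justify. A long queue should have density $1/2$ and discharge like an open TASEP of the same length. The current of that TASEP exceeds $J$ by $bp/(4L)$, where

$$
b=\tfrac32\quad(\beta>\beta_c),\qquad b=\tfrac12\quad(\beta=\beta_c).
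$$

The outflow should fluctuate much less than the inflow. Then $N\approx L/2$ has drift $-bp/(8N)$ and variance $\sigma^2$ per unit time. This describes a Bessel process of dimension $\delta=1-bp/(4\sigma^2)$.

We accordingly define the following constants.

| model | $\delta$ | $D$ | $\rho$ |
|---|---|---|---|
| renewal EQP | $1-bp/(4\sigma^2)$ | $4\sigma^2$ | $1/2$ |
| backward EQP | $1-b/q$ | $2q(1-q)$ | $1/(1+q)$ |

We also put $\nu=1-\delta/2$. Note that $\delta<1$ and $\nu>1/2$.

**Theorem 1.** *Let $0<p<1$ and $\beta_c\le\beta<1$. Consider the renewal EQP under (R1)–(R3), or the backward EQP with $\alpha=\alpha_c$, starting empty. As $t\to\infty$,*

$$
\langle L_t\rangle\sim
\begin{cases}
\dfrac{\Gamma(\frac{1+\delta}2)}{\Gamma(\frac\delta2)}\sqrt{2Dt}&(0<\delta<1),\\[2mm]
\sqrt{2\pi Dt}\,/\ln t&(\delta=0),\\
C\,t^{(1+\delta)/2}&(-1<\delta<0),\\
C\ln t&(\delta=-1),\\
C&(\delta<-1),
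\end{cases}
$$

*with $0<C<\infty$. If $\delta\ge-1$, then $\langle N_t\rangle/\langle L_t\rangle\to\rho$. If $\delta<-1$, then $\langle N_t\rangle$ also has a finite limit. A stationary distribution exists if and only if $\delta<0$, and then $\mathbb P_{\rm st}(L>\ell)\sim C'\ell^{\delta}$ with $0<C'<\infty$.*

**Corollary.** *For the backward EQP with $\alpha=\alpha_c$, $0<p<1$ and $\beta_c<\beta<1$, starting empty,*

$$
\langle L_t\rangle\sim
\begin{cases}
C\,t^{\,1-\frac{3}{4\sqrt{1-p}}}&(p<7/16),\\
C\ln t&(p=7/16),\\
C&(p>7/16).
\end{cases}
$$

*At the multicritical point $\beta=\beta_c$,*

$$
\langle L_t\rangle\sim
\begin{cases}
C\sqrt t&(p<3/4),\\
C\sqrt t/\ln t&(p=3/4),\\
C\,t^{\,1-\frac{1}{4\sqrt{1-p}}}&(3/4<p<15/16),\\
C\ln t&(p=15/16),\\
C&(p>15/16).
\end{cases}
$$

The transition was called first order in [6] when $\lim_t\langle L_t\rangle^{-1}$ is positive at $\alpha_c$. On the straight part this happens exactly for $p>7/16$.

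The parallel EQP with Bernoulli arrivals provides a check. For $\beta>\beta_c$ it has $\delta=-1/2$ for every $p$. This agrees with the square-root singularity of the exact normalization constant [3, 4] and with the exponent $1/4$ observed in [6].

Theorem 1 follows from a description of the long cycles.

**Theorem 2.** *Under the assumptions of Theorem 1, let a cycle start at time 0. Then $\mathbb P(\Theta>t)\sim c_0t^{-\nu}$ with $0<c_0<\infty$. Given $\Theta>t$, each of $L_t/\sqrt{Dt}$ and $N_t/(\rho\sqrt{Dt})$ converges, in law and with its first moment, to the distribution $ye^{-y^2/2}dy$ on $(0,\infty)$.*

The convergence to a Bessel process is stated as Theorem 3 in Sec. V.

## IV. COMPARISON WITH THE TASEP OF FIXED LENGTH

From here on, the queue is the renewal EQP unless stated otherwise. We use a large parameter $n$ and put $r=n^{0.9}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-K})$ for every $K$. The decimal exponents below are not optimized.

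### A. Fixed length

Let $\omega_t(x)$, for $t,x\ge0$, be independent Bernoulli variables with mean $\beta$ for $x=0$ and mean $p$ for $x\ge1$. A customer on site $x+1$ at time $t$ attempts to move when $\omega_t(x)=1$.

Consider the parallel TASEP on sites $1,\dots,\ell$, where a particle enters an empty site $\ell$ when $\omega_t(\ell)=1$. Let $J_\ell$ be its stationary current.

**Lemma 2.** $J_\ell=J+\dfrac{bp}{4\ell}+O(\ell^{-2})$.

This is derived in App. A.

The height function $h_t(x)$, $0\le x\le\ell$, satisfies $h_t(x)-h_t(x-1)=\tau_x$. It increases by one when a particle passes from $x+1$ to $x$. Thus

$$
h_{t+1}(x)=\min\{h_t(x)+\omega_t(x),\ h_t(x+1),\ h_t(x-1)+1\},\tag{3}
$$

where terms outside $[0,\ell]$ are omitted. Put $H_t(x)=h_t(x)-x/2-Jt$.

Consider paths in $[0,\ell]$ with steps $0,\pm1$. Staying at $x$ from time $t$ to $t+1$ costs $\omega_t(x)-J$, and moving costs $1/2-J$. Let $G^\ell_{u,t}(y,x)$ be the least cost of going from $y$ at time $u$ to $x$ at time $t$, and let

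$$
V^\ell_{u,t}=\min_{x,y}G^\ell_{u,t}(y,x).
$$

Iterating Eqn. (3) gives

$$
H_t(x)=\min_y\,[H_u(y)+G^\ell_{u,t}(y,x)].\tag{4}
$$

Changing one row $\omega_v(\cdot)$ changes the cost of every path by at most 1. The bounded difference inequality [15] therefore gives

$$
\mathbb P(|G-\mathbb EG|>\lambda)\le2e^{-2\lambda^2/(t-u)}\tag{5}
$$

for $G=G^\ell_{u,t}(y,x)$ whenever it is finite, and also for $V^\ell_{u,t}$.

**Lemma 3.** *There is a constant $C_0$ such that, with $s_0=\lceil C_0n^{1.1}\rceil$, the following hold uniformly in $r\le\ell\le7n$, $0\le d\le n^2$ and $x,y\in[0,\ell]$.*

- *(a) $\mathbb EG^\ell_{0,d}(y,x)\ge-Cr$.*
- *(b) $\mathbb EG^\ell_{0,d}(y,x)\le C(r+d/\ell)$ if $x=y$ or $d\ge s_0$.*
- *(c) If $d\ge2s_0$, then $\mathbb EV^\ell_{0,d}=(J_\ell-J)d+O(r)$, and $G^\ell_{0,d}(y,x)\le V^\ell_{0,d}+Cr$ w.o.p.*
- *(d) If $n\le\ell\le3n$ and $d\ge n^{1.9}$, then $\mathbb E|V^\ell_{0,d}|\le Cd/n$.*

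The proof is in App. B. Part (d) is what makes the noise of the outflow negligible.

### B. Varying length

We drive the queue by the same variables $\omega$. Its height function is $h_t(x)=A_t-\sum_{y>x}\tau_y(t)$, and $H_t$ is defined as before. Put

$$
m_t=\min_{0\le x\le L_t}H_t(x),\qquad
R_t=\max_{0\le x\le L_t}H_t(x)-m_t,\qquad
X_t=\bar A_t-m_t .
$$

Both $R$ and $X=\max_{0\le x\le L}\big(x/2+\sum_{y>x}\tau_y\big)$ are functions of the configuration. Since $N_t=\bar A_t-H_t(0)$ and $L_t/2=\bar A_t-H_t(L_t)$, we have

$$
X-R\le\min(N,L/2),\qquad \max(N,L/2)\le X\le L,\qquad R\le L/2.\tag{6}
$$

We call a state *flat* if $R\le X^{0.91}$.

**Lemma 4.** *For arbitrary arrival times and $u\le t$:*

- *(U) If $L_v\ge\ell$ for $u\le v<t$, then $H_t(x)\le H_u(y)+G^\ell_{u,t}(y,x)$ for all $x,y\le\ell$.*
- *(L) If $1\le L_v\le\ell$ for $u\le v\le t$, then $m_t\ge m_u+V^\ell_{u,t}$.*

*Proof.* At every $x\le L_v$, the step from $v$ to $v+1$ obeys Eqn. (3) on the half-line. Omitting a term at $x=\ell$ can only increase the minimum. This gives (U).

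For (L), fill all sites behind the last customer by setting $\tilde h_v(x)=h_v(x)+(x-L_v)_+$. We claim that $\tilde h_{v+1}$ is at least the right side of Eqn. (3) applied to $\tilde h_v$ on $[0,\ell]$.

For $x<L_v$ this follows from $\tilde h_{v+1}\ge h_{v+1}$. For $x\ge L_v$, whether or not a customer arrives,

$$
\tilde h_{v+1}(x)\ge A_v+x-L_v=\tilde h_v(x-1)+1 .
$$

This proves the claim. Now iterate, noting that the minimum of $\tilde h_v(x)-x/2-Jv$ over $[0,\ell]$ is $m_v$. ∎

Let $T_0$ be the first time at which the queue is empty. From now on we stop the process at $T_0$, so that $L=N=X=R=0$ afterwards. The next lemma shows that a long queue becomes flat from any initial state.

**Lemma 5.** *Let $X_0=n$ and $s=\lceil n^{1.95}\rceil$. There is an event $\Omega$, holding w.o.p. uniformly in the initial state, on which:*

- *(i) $X_t\le n+n^{0.976}$ for $t\le s$;*
- *(ii) if $N_0\ge n/2$, then $N_t\ge N_0-n^{0.976}$ for $t\le s$;*
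- *(iii) if the initial state is flat, then $|L_t-2n|\le n^{0.98}$ for $t\le s$;*
- *(iv) $R_s\le Cr$.*

*Proof.* Put $e_d=Cr+\sqrt d\,\ln n$. Let $\Omega$ be the event that, for all $0\le u\le t\le s$ with $d=t-u$, all $r\le\ell\le3n$ and all $x,y\le\ell$,

$$
\begin{gathered}
|\bar A_t-\bar A_u|\le e_d,\qquad V^\ell_{u,t}\ge-e_d,\\
G^\ell_{u,t}(y,x)\le e_d+Cd/\ell\quad\text{if }x=y\text{ or }d\ge s_0 .
\end{gathered}
$$

It holds w.o.p. by Eqs. (1) and (5), Lemma 3 and a union bound. Note that $e_s+s/n=o(n^{0.976})$.

(i) As long as $1\le L\le3n$, (L) gives $X_t\le n+2e_t$. Hence $L_t\le2X_t<3n-1$. Since $L$ changes by at most one per step, it never exceeds $3n$.

(ii) As long as $N\ge n/4$, apply (U) with $\ell=\lfloor n/4\rfloor$ and $x=y=0$. This gives the stated bound, which in turn keeps $N$ above $n/4$.

(iii) The upper bound follows from (i). Put $\ell=\lceil2n-n^{0.98}\rceil$, so that $L_0>\ell$ by Eqn. (6). If $t\le s$ were the first time with $L_t=\ell$, then (U) with $x=y=\ell$ would give

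$$
\ell/2=\bar A_t-H_t(\ell)\ge \bar A_0-H_0(\ell)-n^{0.976}\ge n-R_0-n^{0.976}.
$$

This is false for large $n$.

(iv) We may assume $T_0>s$. Let $W$ be the set of times in $[s-n^{1.3},s]$. Within $W$, all the error terms in the definition of $\Omega$ are $O(r)$.

If $L_v\le3r$ for some $v\in W$, then Eqn. (6) and (L) give $R_s\le X_s\le X_v+O(r)=O(r)$. So suppose that $L_v>3r$ throughout $W$.

Put $\lambda=r/s_0$. Let $u$ minimize $L_v+\lambda v$ over $W$, and let $u'$ minimize $L_v-\lambda v$ over $W$. Since $L\le3n$, these times lie within $3n/\lambda=O(n^{1.2})$ of the left and right ends of $W$, respectively. Thus $u+s_0\le u'-s_0$, and

$$
L_v\ge L_u-r\ \text{ on }[u,u+s_0],\qquad L_v\ge L_{u'}-r\ \text{ on }[u'-s_0,s].
$$

First apply (U) with $\ell=\lceil L_u-r\rceil$. Since $H_u$ has increments $\pm1/2$, its minimum over $[0,\ell]$ is at most $m_u+r/2$. Together with (L), this gives

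$$
H_{u+s_0}(0)\le m_u+O(r)\le m_s+O(r).
$$

Next, (U) with $\ell=\lceil r\rceil$ and $x=y=0$ gives

$$
H_{u'-s_0}(0)\le H_{u+s_0}(0)+O(r)\le m_s+O(r).
$$

Finally, apply (U) from time $u'-s_0$ with $\ell=\lceil L_{u'}-r\rceil$ and $y=0$. We obtain $H_v(x)\le m_s+O(r)$ for all $x\le\ell$ and $u'\le v\le s$. For $x>\ell$,

$$
H_s(x)\le\bar A_s-\ell/2=H_{u'}(L_{u'})+O(r)=H_{u'}(\ell)+O(r)\le m_s+O(r).
$$

Hence $R_s=O(r)$. ∎

**Lemma 6.** *Uniformly over flat states with $X_0=n$, the increment $\Delta=X_s-n$ satisfies*

$$
\mathbb E\Delta=\frac{(\delta-1)\sigma^2s}{2n}+O(n^{0.93}),\qquad
\mathbb E\Delta^2=\sigma^2s+O(n^{1.93}).
$$

*On $\Omega$, we have $|\Delta|\le n^{0.98}$ and the state at time $s$ is flat.*

*Proof.* The last sentence follows from Lemma 5. Write $\Delta=\bar A_s-\bar A_0-\mathcal E$. These quantities are always $O(s)$, so events of superpolynomially small probability do not affect the moments.

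On $\Omega$ we have $\mathcal E=m_s-m_0$. Also, $L$ stays between $\ell_-=\lceil2n-n^{0.98}\rceil$ and $\ell_+=\lfloor2n+n^{0.98}\rfloor$, and $m_s-m_0\le H_s(0)-H_0(0)+R_0$. Lemmas 4 and 3(c) thus give, w.o.p.,

$$
V^{\ell_+}_{0,s}\le\mathcal E\le V^{\ell_-}_{0,s}+O(n^{0.91}).
$$

By Lemmas 2 and 3(c), both bounds have mean $bps/(8n)+O(n^{0.93})$. Since $bp/4=(1-\delta)\sigma^2$, Eqn. (1) gives the first moment.

By Lemma 3(d), $\mathbb E|\mathcal E|=O(n^{0.95})$. Therefore

$$
\mathbb E\Delta^2-\mathbb E(\bar A_s-\bar A_0)^2=-\mathbb E\big[\mathcal E\,(\Delta+\bar A_s-\bar A_0)\big]=O(n^{0.95+0.98}),
$$

which gives the second moment. ∎

## V. ASYMPTOTIC BEHAVIORS

### A. Height and duration of a busy period

Let $M_t=\max_{v\le t}X_v$ and $M=\sup_tX_t$.

**Lemma 7.**

- *(a) For each $n$ there are $T,c>0$, depending on $n$, such that $\mathbb P(T_0\le T)\ge c$ from every state with $X\le n$.*
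- *(b) For all initial states, $n\ge1$ and $\theta\ge0$, we have $\mathbb P(T_0>\theta n^2,\ M_{\theta n^2}\le n)\le Ce^{-c\theta}$.*

*Proof.* (a) For large $T$, the event $\bar A_T-\bar A_0\le(1/2-J)T-n$ has probability at least $1/2$. Independently, with positive probability, $\omega_t(x)=1$ for all $t<T$ and $x\le2n+T$. Then every step of a path costs at least $1/2-J$. If both events occurred and $T_0>T$, (L) would give $X_T\le0$, a contradiction.

(b) Let $n$ be large, $d=\lfloor n^2\rfloor$ and $\ell=\lfloor2n\rfloor$. If $T_0>d$ and $M_d\le n$, then (L) gives

$$
0<n+\bar A_d-\bar A_0-V^\ell_{0,d}.
$$

By Lemma 3(c) and Eqn. (5), $\mathbb P(V^\ell_{0,d}\ge-2n)\ge1/2$. By the central limit theorem, the independent event $\bar A_d-\bar A_0\le-3n$ has probability at least $c$. Hence $\mathbb P(T_0>d,\ M_d\le n)\le1-c/2$, and we iterate using the Markov property. For bounded $n$, use (a). ∎

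We now divide time into *blocks* by $t_0=0$ and $t_{j+1}=t_j+\lceil X_{t_j}^{1.95}\rceil$. The states $\eta_j$ at these times form a Markov chain absorbed at $\emptyset$, whose transition operator we denote by $\Pi$. A block *fails* if its event $\Omega$ does not occur. For $n>0$, let $T_n$ be the first block time with $X\ge n$.

**Lemma 8.** *Let $X_0=x\ge1$.*

- *(a) For every $K$ and large $y$, the probability that some block starting with $X\ge y$ fails is at most $C_Kx^{2\nu}y^{-K}$.*
- *(b) $\mathbb P(M\ge n)\le C(x/n)^{2\nu}$.*
- *(c) From the beginning of a cycle, $n^{2\nu}\mathbb P(T_n<\infty)\to c_*\in(0,\infty)$.*

*Proof.* At a flat state with large $X=n$, Lemma 6 and Taylor's formula give, for fixed $a>0$,

$$
\Pi X^a-X^a=\tfrac12\sigma^2s\,n^{a-2}\big[a(a-2\nu)+O(n^{-0.02})\big].
$$

For $f=X^{2\nu}$ and $\tilde f=X^{2\nu-0.01}$, this means

$$
\Pi f-f=O(n^{2\nu-0.07}),\qquad \Pi\tilde f-\tilde f\le-c\,n^{2\nu-0.06}.\tag{7}
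$$

Define $F=f+\tilde f+2f\,\mathbf 1_{\text{not flat}}$. We claim that, for some $x_*$,

$$
F-\Pi F\ge\max(1,|\Pi f-f|)\qquad\text{whenever }X\ge x_*.\tag{8}
$$

At a flat state this follows from Eqn. (7), because the next state is flat w.o.p.

At any other state, $F\ge3n^{2\nu}$. By Lemma 5, w.o.p. the next state has $X\le(1+o(1))n$ and is flat unless $X\le n/3$. Since $2\nu>1$, both $\Pi F$ and $\Pi f$ are at most $(1+o(1))n^{2\nu}$. This proves Eqn. (8).

On the set $\{0<X<x_*\}$, both $F$ and $\Pi F$ are bounded. By Lemma 7(a), the expected number of visits to this set is bounded as well. Summing Eqn. (8) along the chain, we obtain

$$
\mathbb E\sum_{j:\,\eta_j\ne\emptyset}\max(1,|\Pi f-f|)(\eta_j)\le Cx^{2\nu}.\tag{9}
$$

In particular, the expected number of blocks is at most $Cx^{2\nu}$. This proves (a).

Optional stopping gives

$$
\mathbb E\big[X_{T_n}^{2\nu};\,T_n<\infty\big]=x^{2\nu}+\mathbb E\sum_{j:\,t_j<T_n}(\Pi f-f)(\eta_j).\tag{10}
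$$

Hence $\mathbb P(T_n<\infty)\le C(x/n)^{2\nu}$.

Let $n>x$ be large. A block starting below $\sqrt n$ cannot reach $n$, because $L$ grows by at most one per step. Suppose that no block starting at or above $\sqrt n$ fails. Then Lemma 5 shows:

$$
\begin{gathered}
X_t\le n+n^{0.976}\ \text{ for all }t\le T_n,\\
\text{and the state at }T_n\text{ is flat if }T_n<\infty.
\end{gathered}\tag{11}
$$

Together with (a), this proves (b).

For (c), the right side of Eqn. (10) has a finite limit $c_*$, by Eqn. (9) and dominated convergence. The left side is $(1+o(1))n^{2\nu}\mathbb P(T_n<\infty)+o(1)$. Here we used Eqn. (11), part (a), and the deterministic bound $X_{T_n}=O(n^2)$.

It remains to show $c_*>0$. Put $F_-=(f-\tilde f)\mathbf 1_{\text{flat}}\ge0$. After increasing $x_*$, Eqn. (7) gives $\Pi F_-\ge F_-$ on $\{X\ge x_*\}$. Therefore $g=(F_--x_*^{2\nu})_+$ satisfies $\Pi g\ge g$ everywhere, and $g\le f$. By optional stopping, $c_*\ge\mathbb Eg(\eta_j)$ for every $j$.

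Since $p,\beta<1$, with positive probability nobody moves for any prescribed number of blocks. This produces a packed queue with $N=X$ as large as we wish. By Lemma 5(i), (ii) and (iv), the following block ends w.o.p. in a flat state of comparable size. Thus $\mathbb Eg(\eta_j)>0$ for some $j$. ∎

**Lemma 9.** *From the beginning of a cycle, for $n,\theta\ge1$,*

$$
\mathbb P(T_0>\theta n^2,\ M_{\theta n^2}\le n)\le Cn^{-2\nu}e^{-c\theta}.
$$

*Proof.* Let $2^{I-1}<n\le2^I$. Let $U_i$ be the first time with $X>2^i$, and put $U_{-1}=0$. On the event in question, $\min(U_I,T_0)>\theta n^2$. Hence, for some $0\le i\le I$,

$$
\min(U_i,T_0)-\min(U_{i-1},T_0)>\theta\,2^{I-i-3}\,4^i .
$$

By Lemma 8(b), the Markov property at $U_{i-1}$ and Lemma 7(b), this has probability at most $C2^{-2\nu i}\exp(-c\theta2^{I-i})$. Summing over $i$ gives the result. ∎

### B. Bessel limit

**Theorem 3.** *Let $0<p<1$ and $\beta_c\le\beta<1$, and assume (R1)–(R3). Start the renewal EQP from flat states with $X_0/n\to x>0$, and stop it at $T_0$. Then, in law and locally uniformly in $t$,*

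$$
\left(\frac{L_{\lfloor n^2t\rfloor}}{2n},\ \frac{N_{\lfloor n^2t\rfloor}}{n}\right)\longrightarrow(Y_t,Y_t),
\qquad dY=\sigma\,dB+\frac{(\delta-1)\sigma^2}{2Y}\,dt .
$$

*Here $B$ is a standard Brownian motion, $Y_0=x$, and $Y$ is absorbed at 0. Jointly with this, $T_0/n^2$ converges to the absorption time.*

*Proof.* Fix a small $\varepsilon>0$, and run the block chain until $X$ leaves $(\varepsilon n,n/\varepsilon)$. By Lemma 8(a), with probability tending to one none of these blocks fails. Then all the states $\eta_j$ are flat. Each block lasts $O(n^{1.95})$ steps, during which $X$, $N$ and $L/2$ stay within $O(n^{0.98})$ of the initial value of $X$.

Let $\mathcal L$ be the generator of $Y$. By Lemma 6, for smooth $\psi$ the stopped process

$$
\psi(X_{t_j}/n)-\sum_{i<j}\frac{t_{i+1}-t_i}{n^2}\,(\mathcal L\psi)(X_{t_i}/n)
$$

is a martingale up to an error that vanishes on macroscopic time intervals. The jumps and time steps tend to zero, and the coefficients of $\mathcal L$ are smooth on $[\varepsilon,1/\varepsilon]$. The diffusion approximation theorem [16, Sec. 7.4] gives convergence up to the exit time.

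By Lemma 8(b), an exit at the upper end has probability $O(\varepsilon^{2\nu})$. After an exit at the lower end, $X$ stays below $\sqrt\varepsilon\,n$ and the queue empties within $\sqrt\varepsilon\,n^2$ further steps, except with probability $O(\varepsilon^\nu+e^{-c/\sqrt\varepsilon})$. This follows from Lemmas 8(b) and 7(b). Since $\delta<2$, the process $Y$ reaches 0 in finite time. Letting $\varepsilon\to0$ completes the proof. ∎

### C. Proof of Theorem 2

For the renewal EQP, put $\phi(t)=t'=t$. For the backward EQP, pass to its parallel image, take $\phi$ from Lemma 1, and put $t'=t/(1-J)$. In both cases $Dt=4\sigma^2t'$. The symbols $X$, $M$, $T_0$ and $T_n$ refer to the parallel system. Let $Z_t$ denote either $L_t$ or $N_t/\rho$ for the model under consideration.

Outside an event of superpolynomially small probability, $\phi(t)=t'+O(t^{2/3})$, and $\bar A$ varies by at most $t^{2/5}$ on every interval of length $t^{2/3}$ before time $2t'$.

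Fix a small $\varepsilon>0$ and put $n=\varepsilon\sqrt{t'}$. By Eqn. (11) and Lemmas 8(a) and 9, for large $t$,

$$
\mathbb P\big(\min(T_n,T_0)>\varepsilon t'\big)\le Cn^{-2\nu}e^{-c/\varepsilon}.\tag{12}
$$

By Lemma 8(c), the event $\{T_n\le\varepsilon t'\}$ therefore has probability

$$
n^{-2\nu}\big[c_*+o(1)+O(e^{-c/\varepsilon})\big].
$$

On this event, up to a negligible exception, the state at $T_n$ is flat and $X_{T_n}/n\to1$. We restart the process there and apply Theorem 3.

Under the restarted law, $L_{\phi(t)}=O(\sqrt t)$ in probability. For the backward EQP, $\hat N_t\le L_{\phi(t)}$, so Eqn. (2) and the continuity of the limit give

$$
\hat N_t=\tfrac12L_{\phi(t)}+J\hat N_t+o(\sqrt t)
$$

in probability. Thus $\hat N_t/\rho=L_{\phi(t)}+o(\sqrt t)$, because $\rho=1/[2(1-J)]$.

In all cases, then, $Z_t/\sqrt{Dt}$ is approximated by a standard Bessel process of dimension $\delta$, started at $y_0=\varepsilon/\sigma$ and observed at time $u=1-T_n/t'\in[1-\varepsilon,1]$. The approximation is uniform in $u$ and in the restarting state, since the limit is continuous and its absorption time has no atoms.

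The density of this Bessel process killed at 0 is [17]

$$
p_u(y_0,y)=\frac yu\Big(\frac{y_0}y\Big)^{\nu}e^{-(y_0^2+y^2)/2u}\,I_\nu\Big(\frac{y_0y}u\Big).
$$

As $y_0\to0$ and $u\to1$, the function $y_0^{-2\nu}p_u(y_0,\cdot)$ converges in $L^1$ to $ye^{-y^2/2}/[2^\nu\Gamma(\nu+1)]$.

Now let $t\to\infty$ and then $\varepsilon\to0$. The contribution of Eqn. (12) disappears, since $\varepsilon^{-2\nu}e^{-c/\varepsilon}\to0$. For bounded continuous $\psi$ we obtain

$$
(2\sigma^2t')^{\nu}\,\mathbb E\Big[\psi\Big(\frac{Z_t}{\sqrt{Dt}}\Big);\,T_0>\phi(t)\Big]\longrightarrow
\frac{c_*}{\Gamma(\nu+1)}\int_0^\infty\psi(y)\,ye^{-y^2/2}dy .
$$

In particular, $\mathbb P(T_0>t)$ is regularly varying. The parallel cycle outlasts $T_0$ by a residual gap, which has an exponential tail. Hence $\{T_0>\phi(t)\}$ and $\{\Theta>t\}$ differ by an event of probability $o(t^{-\nu})$. This proves the tail of $\Theta$ and the convergence in law.

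Finally, $Z_t\le CM$ during the cycle. Lemma 8(b) gives

$$
\mathbb P(Z_t>y\sqrt t\mid\Theta>t)\le Cy^{-2\nu}.
$$

Since $2\nu>1$, the first moments converge as well. ∎

### D. Proof of Theorem 1

Let $u_t$ be the probability that a cycle starts at time $t$, and put $\zeta(t)=\mathbb E[Z_t;\Theta>t]$ for a cycle starting at 0. Then

$$
\langle Z_t\rangle=\sum_{v\le t}u_v\,\zeta(t-v),\qquad
\zeta(t)\sim c_0\sqrt{\pi D/2}\;t^{1/2-\nu},\tag{13}
$$

where the second relation is Theorem 2.

For an aperiodic $\Theta$ with $\mathbb P(\Theta>t)\sim c_0t^{-\nu}$, the ordinary and strong renewal theorems [18] state that

$$
u_t\sim
\begin{cases}
\dfrac{\sin\pi\nu}{\pi c_0}\,t^{\nu-1}&(1/2<\nu<1),\\[1mm]
1/(c_0\ln t)&(\nu=1),\\
1/\mathbb E\Theta&(\nu>1).
\end{cases}
$$

The wait for the first arrival has an exponential tail and does not change these asymptotics.

We insert them into Eqn. (13). For $\nu<1$, the sum is asymptotic to

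$$
\sqrt{\frac{\pi Dt}2}\;\frac{\sin\pi\nu}{\pi}\int_0^1z^{\nu-1}(1-z)^{1/2-\nu}dz
=\sqrt{2Dt}\;\frac{\Gamma(3/2-\nu)}{\Gamma(1-\nu)} .
$$

For $\nu=1$, it is asymptotic to $\sqrt{2\pi Dt}/\ln t$. For $\nu>1$, it is asymptotic to $(\mathbb E\Theta)^{-1}\sum_{v\le t}\zeta(v)$. This last expression grows as $t^{3/2-\nu}$ if $\nu<3/2$, grows as $\ln t$ if $\nu=3/2$, and converges if $\nu>3/2$.

With $\nu=1-\delta/2$, these are the five cases of the theorem. For $\nu\le3/2$, the asymptotics are the same for both choices of $Z$, so $\langle N_t\rangle/\langle L_t\rangle\to\rho$.

A stationary distribution exists exactly when $\mathbb E\Theta<\infty$, that is, when $\delta<0$. In that case

$$
\mathbb P_{\rm st}(L>\ell)=\frac1{\mathbb E\Theta}\sum_{t\ge0}\mathbb P(L_t>\ell,\ \Theta>t).
$$

For $t\sim z\ell^2$, the summand is asymptotic to $c_0(z\ell^2)^{-\nu}e^{-1/(2Dz)}$. By Theorem 2 and Lemma 8(b), it is bounded by $C\ell^{-2\nu}\min(1,z^{-\nu})$. Dominated convergence gives $\mathbb P_{\rm st}(L>\ell)\sim C'\ell^{2-2\nu}=C'\ell^\delta$. ∎

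The Corollary follows by substituting $\delta=1-b/q$.

## VI. CONCLUSION

For $\beta_c\le\beta<1$, the critical exponents of the EQP are determined by the ratio of two quantities: the $1/L$ correction to the maximal current, and the variance of the arrivals. With parallel update and Bernoulli arrivals this ratio does not depend on $p$. The backward update reduces the effective variance by the factor $\sqrt{1-p}$. This produces the continuously varying exponent and, on the straight part, a first-order transition for $p>7/16$.

The threshold is lower than the numerical estimate in [6]. A likely reason is that, somewhat above $7/16$, the series $\sum_t\zeta(t)$ converges so slowly that finite-time data resemble growth.

We have not treated the curved part $\beta<\beta_c$, where the noise of the server is not negligible. The amplitudes for $\delta<0$ involve short cycles and are not computed here. Their values for the backward update remain open.

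## APPENDIX A: FINITE-SIZE CURRENT

We use the following result of [8, Secs. 4 and 5], specialized to entry probability $p$. The stationary current is

$$
J_\ell=\frac{pz_{\ell-1}}{z_\ell+pz_{\ell-1}},\qquad z_\ell=\langle W|(\mathsf d+\mathsf e)^\ell|V\rangle,
$$

where

$$
\mathsf{de}=\mathsf d+q^2\mathsf e,\qquad \langle W|\mathsf e=\langle W|,\qquad \mathsf d|V\rangle=\frac{p(1-\beta)}\beta|V\rangle .
$$

Let $\mathsf a|j\rangle=|j-1\rangle$ for $j\ge1$ and $\mathsf a|0\rangle=0$, so that $\mathsf{aa}^\dagger=1$. The relations are solved by

$$
\mathsf d=q^2+q\mathsf a,\qquad \mathsf e=1+q\mathsf a^\dagger,\qquad \langle W|=\langle0|,\qquad |V\rangle=\sum_{j\ge0}\kappa^j|j\rangle,
$$

with $\kappa=(p-\beta)/(q\beta)$. Here $\kappa\in(-1,1]$, and $\kappa=1$ exactly when $\beta=\beta_c$.

Diagonalizing $\mathsf a+\mathsf a^\dagger$ by the sine transform gives

$$
z_\ell=\frac2\pi\int_0^\pi(1+q^2+2q\cos\theta)^\ell\,\frac{\sin^2\theta}{1-2\kappa\cos\theta+\kappa^2}\,d\theta .
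$$

The case $\kappa=1$ follows by continuity, since the fraction is at most 1.

The fraction vanishes quadratically at $\theta=0$ if $\kappa<1$, and equals $\cos^2(\theta/2)$ if $\kappa=1$. Laplace's method gives

$$
z_\ell=C(1+q)^{2\ell}\ell^{-b}\big[1+c_1/\ell+O(\ell^{-2})\big]
$$

for some real $c_1$. Consequently

$$
\frac1{J_\ell}-1=\frac{z_\ell}{pz_{\ell-1}}=\frac{1-J}J\Big[1-\frac b\ell+O(\ell^{-2})\Big].
$$

Since $J(1-J)=p/4$, this is Lemma 2.

## APPENDIX B: PROOF OF LEMMA 3

**Step 1: the cost of a displacement.** The parallel TASEP on $\mathbb Z$ has, for each density $\varrho\in(0,1)$, a stationary measure that is a two-state Markov chain in space [19]. Its current is

$$
j(\varrho)=\tfrac12\Big(1-\sqrt{1-4p\varrho(1-\varrho)}\Big),
$$

and the pattern $10$ has probability $j(\varrho)/p$. We extract information on paths from these measures, as is customary in last passage percolation [20].

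Put $k=\lfloor\sqrt n\rfloor$. On $\mathbb Z$, with all $\omega$ of mean $p$, let $g(y)$ be the mean least cost of a displacement $y$ in $k$ steps. By symmetry, $g(y)=g(-y)$.

Start from the stationary measure of density $1/2-\varepsilon$, with $\varepsilon\ge0$ small. The transition probabilities of its spatial chain are bounded away from 0 and 1. Hence

$$
\mathbb E\max_{|y|\le k}|H_0(y)-H_0(0)+\varepsilon y|=O(\sqrt k).
$$

By Eqn. (5), the expected maximal deviation of the path costs from $g$ is $O(\sqrt{k\ln k})$. Taking expectations in Eqn. (4), we find

$$
\begin{aligned}
\min_{|y|\le k}[g(y)-\varepsilon y]&=[j(\tfrac12-\varepsilon)-J]k+O(\sqrt{k\ln k})\\
&=-\frac pq\,\varepsilon^2k+O(\varepsilon^4k+\sqrt{k\ln k}).
\end{aligned}\tag{B1}
$$

Take $\varepsilon=n^{-0.1}$, so that the error is $o(\varepsilon^2k)$, and let $y_*$ be a minimizer. Comparing with Eqn. (B1) at $0$ and at $2\varepsilon$ gives

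$$
c\,\varepsilon k\le y_*\le C\varepsilon k,\qquad g(y_*)\le C\varepsilon^2k .
$$

**Step 2: crossing the interval.** We build a path from $y$ to $x$ in $[0,\ell]$. First enter $[3k,\ell-3k]$ by a fixed route of $O(k)$ steps. Then make optimal moves of size $y_*$, each lasting $k$ steps and each directed toward the point of $[3k,\ell-3k]$ nearest to $x$. If already at that point, move in either direction. Finish with a fixed route of $O(k)$ steps that ends at $x$ at time $d$.

The moves never meet the boundary, and each has mean cost at most $C\varepsilon^2k$. The fixed routes cost at most 1 per step. The target is reached in time if $d\ge s_0$ with $C_0$ large enough, or if $x=y$. (If $x=y$ and $d=O(k)$, simply stay put.) In these cases

$$
\mathbb EG^\ell_{0,d}(y,x)\le C(k+\varepsilon^2d).
$$

For $d\le2s_0$ the right side is $O(r)$. This proves (b) in that range.

**Step 3: proof of (a).** Apply Eqn. (4) to the stationary TASEP of length $\ell$. For every $d$,

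$$
\mathbb EG^\ell_{0,d}(y,y)\ge(J_\ell-J)d\ge0,
$$

where we used Lemma 2 for large $\ell$. Concatenating paths gives

$$
\mathbb EG^\ell_{0,d}(y,x)\ge\mathbb EG^\ell_{0,d+s_0}(y,y)-\mathbb EG^\ell_{0,s_0}(x,y)\ge-Cr .
$$

**Step 4: proof of (c).** By Steps 2 and 3 and Eqn. (5), w.o.p. all the costs $G^\ell_{0,s_0}(y,z)$ and $G^\ell_{d-s_0,d}(z',x)$ are $O(r)$ in absolute value. Splitting paths at times $s_0$ and $d-s_0$ shows that, w.o.p.,

$$
G^\ell_{0,d}(y,x)=V^\ell_{s_0,d-s_0}+O(r)\qquad\text{for all }x,y .
$$

This is the second assertion of (c).

For the stationary TASEP, Eqn. (4) now gives $\min H_d-\min H_0=V^\ell_{0,d}+O(r)$ w.o.p. The left side has mean $(J_\ell-J)d$, because $\min H_t-H_t(0)$ is a function of the configuration. All these variables are always $O(n^2)$, so the first assertion follows. With Lemma 2, it also gives (b) for $d\ge2s_0$.

**Step 5: proof of (d).** The interval $[0,2\ell+1]$ contains the disjoint intervals $[0,\ell]$ and $[\ell+1,2\ell+1]$. The second one is a copy of our system with service probability $p$. Since $p>\beta_c$, part (c) applies to it.

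Let $V''$, $V$ and $V'$ be the least costs over $d$ steps in these three intervals, respectively. Then $V$ and $V'$ are independent, and $V''\le\min(V,V')$. By (c) and Lemma 2, all three means are $O(d/n)$. Therefore

$$
\mathbb E|V-\mathbb EV'|\le\mathbb E|V-V'|=\mathbb EV+\mathbb EV'-2\,\mathbb E\min(V,V')\le Cd/n ,
$$

and $\mathbb E|V|\le Cd/n$. ∎

## APPENDIX C: LOCATION OF THE CRITICAL LINE

**Proposition.** *Consider the backward EQP with $0<p<1$ and $\beta_c\le\beta<1$, starting empty. If $0<\alpha<\alpha_c$, then $\langle L_t\rangle$ has a finite limit. If $\alpha_c<\alpha<1$, then $L_t\to\infty$ almost surely.*

*Proof.* The parallel image in Lemma 1 has arrival rate $J+\mu$, where $\mu=\alpha/(1+\alpha)-J$ has the sign of $\alpha-\alpha_c$. Lemmas 3 and 4 do not depend on the arrivals.

Let $\mu<0$, and start a cycle at time 0. If $T_0>t$, then (L) gives

$$
0<1+\bar A_t-\bar A_0-V^{t+1}_{0,t}.
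$$

By Lemma 3(a) with $n=t$ and Eqn. (5), the right side is at most $\mu t/2$ outside an event of superpolynomially small probability. So $\Theta$ has all moments. Since $L_t\le t+1$ during a cycle, $\sum_t\zeta(t)<\infty$, and the renewal theorem gives convergence.

Let $\mu>0$. Lemma 3(b), concatenation over intervals of length $n^2$, and the law of large numbers give

$$
\limsup_{t\to\infty}G^n_{0,t}(0,0)/t\le C/n\qquad\text{almost surely}.
$$

Fix an integer $n$ with $C/n<\mu$. Then $\bar A_t-\bar A_0-G^n_{0,t}(0,0)$ is almost surely bounded below. By (U), a sufficiently long packed queue keeps $N_t\ge n$ forever with positive probability.

Such a queue is reachable, so $\emptyset$ is transient for the backward EQP. Since $\emptyset$ can be reached from every configuration, all configurations are transient. Only finitely many have a given length, so $L_t\to\infty$. ∎
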